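\documentclass[oneside,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{Example}[thm]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\one}{\mathbf 1}
\newcommand{\bg}{\mathbf g}

\begin{document}

\title[Strong freeness for the $G$-circulant decomposition]{Strong Freeness for the $G$-circulant Decomposition of the Partial Transpose over Groups of Subexponential Order}
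\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a finite group, and regard a unitarily invariant random matrix as a $|G|\times|G|$ array of $d\times d$ blocks. Arizmendi and Zazueta-Obeso proved that the left $G$-circulant components of its partial transpose become free when $G$ is fixed and $d\to\infty$. We let $G$ and $d$ vary arbitrarily with $|G|d\to\infty$, for Haar conjugates of centred, normalized, strongly convergent self-adjoint matrices. We prove that the traces of all fixed polynomials in the rescaled components are approximated by those of the free model, simultaneously for all choices of components, if and only if $d\to\infty$. The same holds for operator norms if and only if $\log|G|=o(d)$. When $|G|\to\infty$, we also give conditions for the freeness and strong freeness of sums of components over finitely many disjoint subsets of $G$. These conditions allow any block size, including $d=1$.
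\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a finite group of order $m$, let $d\geq1$ and put $N=md$. We write a matrix $A\in M_N(\C)=M_m(\C)\otimes M_d(\C)$ as $A=\sum_{x,y\in G}e_{x,y}\otimes A_{x,y}$, where the $e_{x,y}$ are matrix units. Its partial transpose is $A^\Gamma=\sum_{x,y}e_{x,y}\otimes A_{y,x}$. Sorting the blocks by the value of $yx^{-1}$ gives the left $G$-circulant decomposition
\begin{equation}\label{eq:Yg}
A^\Gamma=\frac1{\sqrt m}\sum_{g\in G}Y_g(A),\qquad Y_g(A):=\sqrt m\sum_{x\in G}e_{x,gx}\otimes A_{gx,x}.
\end{equation}
The factor $\sqrt m$ keeps the components of a centred unitarily invariant matrix of order one.

Arizmendi and Zazueta-Obeso \cite{AZ} introduced this decomposition. Their main theorem says that, if $A$ is replaced by an operator free from $M_m(\C)$, then components belonging to different classes $\{g,g^{-1}\}$ are free. For unitarily invariant random matrices, this describes the limit of the moments when $G$ is fixed and $d\to\infty$. In this paper we determine exactly how $G$ may grow with $d$ for that description to remain valid, both for moments and for operator norms.

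\subsection*{Historical background}
Aubrun \cite{Aub} showed that the partial transpose of a Wishart matrix has a shifted semicircular limit when both tensor factors are large, and he located its extreme eigenvalues. For fixed $m$, Arizmendi, Nechita and Vargas \cite{ANV} found the limiting distribution of $A^\Gamma$ for unitarily invariant $A$. Nechita \cite{Nec} obtained the corresponding strong convergence from the theorem of Collins and Male \cite{CM}. The moments of the whole partial transpose of a unitarily invariant matrix, with both factors growing, were studied by Mingo and Popa \cite{MP23} and by Nechita and Park \cite{NP}.

Decompositions into free parts were found by Mingo and Popa \cite{MP19} for Wishart matrices with $m=2$, by Arizmendi and Mingo \cite{AM} for cyclic groups, and by Mingo, Popa and Szpojankowski \cite{MPS} for Haar unitaries. In these works, as in \cite{AZ}, the number of blocks in the decomposition is fixed. For a fixed group, the passage from moments to norms follows from known theorems; see Lemma \ref{lem:fixed}.

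For growing groups, the closest results on norms that we know are the following. If $A$ is a GUE matrix, the components in different classes are independent Gaussian matrices. A theorem of Bandeira, Boedihardjo and van Handel \cite[Theorem 2.10]{BBvH} then gives strong asymptotic freeness when $d/\log^3N\to\infty$. For a single Gaussian matrix with independent entries, Bandeira and van Handel \cite{BvH} obtained the sharp norm with only one logarithm. Chen, Garza-Vargas and van Handel \cite{CGvH} proved strong convergence with matrix coefficients of dimension $e^{o(d)}$ for a fixed number of independent Gaussian or Haar matrices of size $d$. In \eqref{eq:Yg} the number of random blocks is unbounded, and in general they are neither Gaussian nor independent.

\subsection*{Main Results}
A small example shows what can go wrong. For $G=\mathbb Z_3$, with dots in place of zero blocks,
\[
Y_1(A)=\sqrt3\begin{bmatrix}\cdot&A_{1,0}&\cdot\\ \cdot&\cdot&A_{2,1}\\ A_{0,2}&\cdot&\cdot\end{bmatrix}.
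\]
For any group, $Y_g(A)$ has one block in each row and column. Hence the matrices $Y_g(A)Y_g(A)^*$ are block diagonal, which obstructs freeness when $d$ is bounded. Moreover, $\|Y_g(A)\|$ is the largest of $m$ block norms, so one atypical block creates an outlier. We show that these are the only obstructions.

Let $D_1,\dots,D_k\in M_N(\C)$ be uniformly bounded, traceless, self-adjoint matrices, orthonormal for the normalized trace $\tr$. Assume that they converge strongly to $X_1,\dots,X_k$ as $N\to\infty$. Let $A_a=UD_aU^*$ with $U$ a Haar unitary. Let $y_g(X_a)$ be the components of the free model of \cite{AZ}, scaled as in \eqref{eq:Yg}. For $\bg\in G^r$ write $Y_\bg=(Y_{g_j}(A_a))_{a,j}$ and $y_\bg=(y_{g_j}(X_a))_{a,j}$. Our main result, Theorem \ref{main-thm}, states that for every sequence of groups
\begin{align*}
\max_{\bg\in G^r}\big|\tr P(Y_\bg)-\tau(P(y_\bg))\big|\to0\ \text{ for all }r,P\quad&\Longleftrightarrow\quad d\to\infty,\\
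\max_{\bg\in G^r}\big|\,\|P(Y_\bg)\|-\|P(y_\bg)\|\,\big|\to0\ \text{ for all }r,P\quad&\Longleftrightarrow\quad \log|G|=o(d).
\end{align*}
Here $P$ is a fixed $*$-polynomial and the limits are in probability. The first line, for constant $G$, is the random matrix form of the theorem of \cite{AZ}.

We deduce this from Theorem \ref{thm:bands}, which concerns sums of components over a fixed number of disjoint sets $S\subset G$, forming a family closed under inversion. Suppose $|G|\to\infty$. The expected moments of the normalized sums converge to those of a free semicircular and circular system, for all bounded orthonormal $D_a$ as above, if and only if
\[
d|S|\to\infty\qquad\text{and}\qquad d|G|/|S|\to\infty
\]
for each of the sets. The convergence is strong if moreover $d|S|/\log|G|\to\infty$. This last condition is necessary for singletons $S\neq\{e\}$. For larger sets we prove only that the norm diverges when $d|S|=o(\log|G|)$.

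The main step is Proposition \ref{prop:comparison}. It bounds the mixed moments of Wick polynomials in the components, up to an order that is a power of $N$, by those of smaller Gaussian matrices with a small Wishart perturbation. The idea of comparing with a smaller Gaussian matrix comes from \cite{BvH}. The use of a Haagerup inequality to pass to nonnegative coefficients comes from Magee and de la Salle \cite[Section 6.2]{MdlS}; Brannan \cite{Bra} had used such inequalities to obtain strong convergence from moments. The order of the entry cumulants of an invariant matrix is known from \cite{CMSS}. We bound them uniformly in their length through the monotone walks of \cite{MN,GGN}; see \cite{CMat} for related uniform bounds on the Weingarten function.

Section \ref{sec:prelim} collects the tools we use. Section \ref{sec:decomp} describes the free model and the outliers. Section \ref{sec:free} proves the comparison and the two theorems. Section \ref{sec:wishart} applies them to Wishart matrices.

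\section{Preliminaries}\label{sec:prelim}

\subsection{Strong convergence}
We refer to \cite{NS} for freeness and the free cumulants $\kappa_r$. All $C^*$-probability spaces carry a faithful trace $\tau$. A sequence of tuples \textbf{converges in distribution} if the trace of each $*$-polynomial converges. It \textbf{converges strongly} if the norm of each $*$-polynomial converges as well.

The objects $G$, $m=|G|$, $d$ and $N=md$ depend on an index $n$, usually omitted, and $N\to\infty$. An event has \textbf{overwhelming probability} if its complement has probability $O(N^{-q})$ for every $q$. Random variables \textbf{converge overwhelmingly} to a number if, for each $\delta>0$, they lie within $\delta$ of it with overwhelming probability.

\begin{definition}
A sequence of $k$-tuples $D=(D_1,\dots,D_k)$ of deterministic self-adjoint matrices in $M_N(\C)$ is \textbf{standard} if
\[
\tr D_a=0,\qquad \tr(D_aD_b)=\delta_{a,b},\qquad \|D_a\|\leq M,
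\]
with $k$ and $M$ independent of $n$. We then put $A_a=UD_aU^*$, where $U$ is a Haar unitary.
\end{definition}

Other tuples, self-adjoint or not, are brought to this form by taking real and imaginary parts and applying Gram--Schmidt, provided that the limits of the nonzero parts and $1$ are linearly independent. Unitarily invariant ensembles with random $D$ are treated by conditioning on $D$.

\subsection{Wick polynomials}
Let $I$ be a finite set with an involution $i\mapsto\bar i$. We use polynomials in noncommuting variables $(z_i)_{i\in I}$, with $z_i^*=z_{\bar i}$. The full Fock space has an orthonormal basis $(\xi_w)$ indexed by the words in $I$. Put $l_i\xi_w=\xi_{iw}$ and
\[
c_i=l_i+l_{\bar i}^*.
\]
In the vacuum state, $c_i$ is a standard semicircular element if $i=\bar i$ and a standard circular element otherwise. The sets $\{c_i,c_{\bar i}\}$ are free, and $\|c_i\|=2$.

The \textbf{Wick polynomial} of a word $w=i_1\cdots i_q$ is
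\begin{equation}\label{eq:wick}
\Psi_w=\sum_{\mathcal J}(-1)^{|\mathcal J|}z_{w\setminus\mathcal J}.
\end{equation}
Here $\mathcal J$ runs over the sets of disjoint pairs $\{\ell,\ell+1\}$ with $i_{\ell+1}=\bar i_\ell$, and $z_{w\setminus \mathcal J}$ is the monomial left after deleting those pairs. The $\Psi_w$ form a basis of the polynomials, and $\Psi_w^*=\Psi_{\bar i_q\cdots\bar i_1}$. The recursion $\Psi_{iw}=z_i\Psi_w-\delta_{i_1,\bar i}\Psi_{i_2\cdots i_q}$ gives $\Psi_w(c)\xi_\emptyset=\xi_w$. In particular $\tau(\Psi_w(c))=0$ for $w\neq\emptyset$, and $P(c)\neq0$ whenever $P\neq0$.

Bo\.zejko's form of the Haagerup inequality \cite{Boz} states that
\[
\Big\|\sum_{|w|=q}a_w\Psi_w(c)\Big\|\leq(q+1)\Big(\sum_{|w|=q}|a_w|^2\Big)^{1/2}.
\]
For $P=\sum_{|w|\leq q}a_w\Psi_w$ define $P^+=\sum_w|a_w|\Psi_w$. Since $\sum_w|a_w|^2=\|P(c)\xi_\emptyset\|^2$, we get
\begin{equation}\label{eq:haagerup}
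\|P^+(c)\|\leq(q+1)^2\|P(c)\|.
\end{equation}

\subsection{A Gaussian model}
Let $(H_i)_{i\in I}$ be $K\times K$ matrices with $H_{\bar i}=H_i^*$, independent for different orbits of the involution. We take $H_i$ to be GUE if $i=\bar i$ and complex Ginibre otherwise. Let $Q$ be a further independent complex Ginibre matrix. All entries have variance $1/K$. For $\varepsilon\geq0$ set
\begin{equation}\label{eq:Z}
Z_i=H_i+\varepsilon\,QQ^*,\qquad i\in I.
\end{equation}

\begin{lemma}\label{lem:gauss}
Suppose that $K\to\infty$, $\varepsilon\to0$ and $1\leq p=o(K)$. For every polynomial $P$,
\[
\E\tr P(Z)\to\tau(P(c)),\qquad \limsup\big(\E\|P(Z)\|^{2p}\big)^{1/2p}\leq\|P(c)\|.
\]
\end{lemma}
\begin{proof}
Let $q\geq1$ bound the degree of $P$ and let $\delta>0$. Haagerup and Thorbj\o rnsen \cite{HT} proved that independent GUE matrices converge strongly, almost surely, to a free semicircular family. So for large $K$ the set of tuples $(H,Q)$ with all norms at most $3$ and $\|P(H)\|\leq\|P(c)\|+\delta$ has probability at least $1/2$.

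Let $\zeta$ be the distance from $(H,Q)$ to this set, in the maximum of the operator norms. It is an $O(K^{-1/2})$-Lipschitz function of a standard Gaussian vector, with median zero. Gaussian concentration gives $\|\zeta\|_{L^j}\leq C\sqrt{j/K}$ for all $j\geq1$. For $\varepsilon\leq1$,
\[
\|P(Z)\|\leq\|P(c)\|+\delta+C_P(\varepsilon+\zeta+\zeta^{2q}).
\]
The last term tends to zero in $L^{2p}$, which proves the second claim. A term of the same form bounds $\|P(Z)-P(H)\|$. The first claim therefore follows from $\E\tr P(H)\to\tau(P(c))$, which is Voiculescu's theorem \cite{Voi}.
\end{proof}

\subsection{Permutations and Haar integrals}
For a permutation $\sigma$ of a finite set $V$, let $\#\sigma$ be its number of cycles and $|\sigma|=|V|-\#\sigma$. In the symmetric group $\Sym_L$ let $\gamma=(1\,2\cdots L)$, and put
\begin{equation}\label{eq:h}
h(\sigma)=|\sigma|+1-\#(\gamma\sigma^{-1}).
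\end{equation}
This is twice the genus of $\sigma$. Given matrices $C_\ell$, let $\Tr_\sigma(C)$ be the product of $\Tr(C_{\ell_1}\cdots C_{\ell_j})$ over the cycles $(\ell_1\cdots\ell_j)$ of $\sigma$.

A possibly empty sequence of transpositions $\mathbf t=(t_1,\dots,t_\nu)$, with $t_j=(a_j\,b_j)$ and $a_j<b_j$, is \textbf{monotone} if $b_1\leq\dots\leq b_\nu$. For $L\leq N$ the Weingarten function is $\prod_{b=1}^L\big(N+\sum_{a<b}(a\,b)\big)^{-1}$, see \cite{MN}. Expanding the factors in the Weingarten formula \cite{CS} gives, for deterministic $C_1,\dots,C_L\in M_N(\C)$, the absolutely convergent series
\begin{equation}\label{eq:wg}
\E\prod_{\ell=1}^L(UC_\ell U^*)_{p_\ell,q_\ell}=\sum_{\sigma\in\Sym_L}\one[q=p\circ\sigma]\;N^{-L}\sum_{\mathbf t\text{ monotone}}(-N)^{-\nu}\Tr_{\sigma t_1\cdots t_\nu}(C).
\end{equation}

\section{Left $G$-circulant decomposition}\label{sec:decomp}

Let $X=(X_1,\dots,X_k)$ be self-adjoint elements of a $C^*$-probability space. In the reduced free product of that space with $(M_m(\C),\tr)$, the \textbf{free model} of \eqref{eq:Yg} is
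\[
y_g(X_a)=\sqrt m\sum_{x\in G}e_{x,gx}X_ae_{x,gx}.
\]
Replacing $X_a$ by $A_a$ and $e_{x,y}$ by $e_{x,y}\otimes I_d$ in this formula gives $Y_g(A_a)$. For a single $X$, the next statement is the main theorem of \cite{AZ} together with the cumulants computed there. We include a short proof for tuples.

\begin{prop}\label{prop:model}
If $g_1=\dots=g_r=e$, or if $r$ is even and $g_{j+1}=g_j^{-1}$ for all $j<r$, then
\[
\kappa_r\big(y_{g_1}(X_{a_1}),\dots,y_{g_r}(X_{a_r})\big)=m^{1-r/2}\kappa_r(X_{a_1},\dots,X_{a_r}).
\]
In all other cases this cumulant vanishes. In particular, the families belonging to different classes $\{g,g^{-1}\}$ are free.
\end{prop}
\begin{proof}
Regard $X_a$ as an $m\times m$ matrix. By \cite[Lecture 14]{NS}, the cumulant of the entries $(X_{a_j})_{p_j,q_j}$, $1\leq j\leq r$, equals $m^{1-r}\kappa_r(X_{a_1},\dots,X_{a_r})$ if $q_j=p_{j+1}$ cyclically, and vanishes otherwise. The $M_m(\C)$-valued cumulants are obtained from the cumulants of the entries by the rule of matrix multiplication \cite{NSS}.

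Fix $x_1$ and put $x_{j+1}=g_jx_j$. In row $x_1$ of the $M_m(\C)$-valued cumulant of the $y_{g_j}(X_{a_j})$, only the entry in column $x_{r+1}$ can be nonzero. It equals
\[
m^{r/2}\kappa_r\big((X_{a_1})_{x_2,x_1},\dots,(X_{a_r})_{x_{r+1},x_r}\big).
\]
The cyclic condition says that $x_j=x_{j+2}$ for $j<r$ and $x_r=x_2$. It holds exactly in the two stated cases, and then $x_{r+1}=x_1$. Thus all these matrix-valued cumulants are scalar matrices, with the stated values. By the moment--cumulant formula they coincide with the scalar cumulants.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $G$ be fixed and let $d\to\infty$. If a standard sequence $D$ converges to $X$ in distribution, or strongly, then $(Y_g(A_a))_{a,g}$ converges to $(y_g(X_a))_{a,g}$ in the same sense, in probability.
\end{lemma}
\begin{proof}
For traces, this is Voiculescu's asymptotic freeness \cite{Voi} of $UDU^*$ and $M_m(\C)\otimes I_d$. It also gives the lower bound on norms.

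For the upper bound, let $T(U)=P^*P$, where $P$ is a fixed polynomial in the $UD_aU^*$ and the matrix units. Let $T_\infty$ be the same polynomial in the free model, and let $u$ be a Haar unitary element free from $M_N(\C)$. Then $uDu^*$ is free from the matrix units. Strong convergence is preserved by reduced free products \cite{Sko}, so $\|T(u)\|\to\|T_\infty\|$.

By \cite[Theorem 1.1]{Par}, for a fixed bounded smooth function $f$ with bounded derivatives,
\[
\big|\E\tr f(T(U))-\tau(f(T(u)))\big|=O(N^{-2}\log^2N).
\]
Take $f\geq0$ equal to $0$ below $\|T_\infty\|+\delta$ and to $1$ above $\|T_\infty\|+2\delta$. Then $f(T(u))=0$ for large $n$, so $\PP(\|T(U)\|\geq\|T_\infty\|+2\delta)\leq\E\Tr f(T(U))\to0$.
\end{proof}

For a nonempty set $S\subset G$ we define the normalized sum
\[
Y_S(A)=\frac1{\sqrt{|S|}}\sum_{g\in S}Y_g(A).
\]
For self-adjoint $A$ we have $Y_S(A)^*=Y_{S^{-1}}(A)$. The entries are
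\begin{equation}\label{eq:entries}
Y_S(A)_{(x,\alpha),(y,\beta)}=\sqrt{m/|S|}\;\one[y\in Sx]\;A_{(y,\alpha),(x,\beta)},\qquad x,y\in G,\quad\alpha,\beta\in[d].
\end{equation}
The next lemma produces outliers when the group is too large.

\begin{lemma}\label{lem:outlier}
Let $D$ be standard and suppose $m\to\infty$.
\begin{enumerate}
\item If $g\neq e$, $d\to\infty$ and $d\leq C\log m$, then $\PP(\|Y_g(A_1)\|\geq2+\delta)\to1$ for some $\delta=\delta(C)>0$.
\item If $S\neq\{e\}$ and $d|S|=o(\log m)$, then $\|Y_S(A_1)\|\to\infty$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
In (2), pick $g\in S\setminus\{e\}$. The group contains at least $m/3$ disjoint pairs $\{x,gx\}$. Choose $\nu=\lfloor m^{1/10}\rfloor$ of them, say $\{x_j,gx_j\}$, and put $R=2\nu d$. Let $\Xi$ be an $N\times R$ matrix with independent complex Gaussian entries of variance $1/N$. The $R\times R$ corner of $A_1$ determined by the chosen pairs has the law of
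\[
(\Xi^*\Xi)^{-1/2}\,\Xi^*D_1\Xi\,(\Xi^*\Xi)^{-1/2}.
\]
For deterministic self-adjoint $T$ we have $\E\|\Xi^*T\Xi-\tr(T)I\|_{\mathrm{HS}}^2=R^2\tr(T^2)/N$. Hence $\Xi^*\Xi-I$, $\Xi^*D_1\Xi$ and $\Xi^*D_1^2\Xi-I$ have norm $O_\PP(R/\sqrt N)$. The corner therefore differs from $\Xi^*D_1\Xi$ by $O_\PP(R^2/N)=o_\PP(m^{-1/2})$.

Let $\Xi_j$ and $\Xi_j'$ be the $N\times d$ parts of $\Xi$ that belong to $gx_j$ and $x_j$. Conditioning on all the $\Xi_j$ shows that
\[
\sqrt m\,\Xi_j^*D_1\Xi_j'=(\Xi_j^*D_1^2\Xi_j)^{1/2}Q_j,
\]
where $Q_1,\dots,Q_\nu$ are independent $d\times d$ Ginibre matrices with entries of variance $1/d$. In this coupling,
\begin{equation}\label{eq:maxblock}
\|Y_g(A_1)\|\geq(1-o_\PP(1))\max_{j\leq\nu}\|Q_j\|-o_\PP(1).
\end{equation}
Now $\|Y_S(A_1)\|\geq|S|^{-1/2}\|Y_g(A_1)\|$, since a matrix has norm at least that of each of its blocks. Also $\max_j|(Q_j)_{1,1}|^2=(1+o_\PP(1))(\log\nu)/d$. This proves (2).

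For (1), fix an integer $\ell\geq\max(2,200C)$. By \cite{DE}, $Q_1$ has the singular values of a bidiagonal matrix with independent nonnegative entries. Their squares, multiplied by $d$, are Gamma variables of shapes $d,\dots,1$ on the diagonal and $d-1,\dots,1$ next to it. Put $v=(1+1/\ell)^2$, so that $v-1-\log v\leq9/(2\ell^2)$. By Cram\'er's theorem, for large $d$ the $2\ell-1$ entries in the upper left $\ell\times\ell$ corner all exceed $1+1/\ell$ with probability at least $e^{-10d/\ell}\geq m^{-1/20}$. On this event, testing that corner on the constant unit vector gives
\[
\|Q_1\|\geq(2-1/\ell)(1+1/\ell)>2.
\]
Since $\nu m^{-1/20}\to\infty$, this happens for some $Q_j$ with probability tending to one. Now use \eqref{eq:maxblock}.
\end{proof}

\section{Strong freeness for left $G$-circulant decomposition}\label{sec:free}

Fix a finite set $J$ with an involution. A family $(S_j)_{j\in J}$ of subsets of $G$, depending on $n$, is \textbf{admissible} if the sets are nonempty and pairwise disjoint, and $S_{\bar j}=S_j^{-1}$. Given such a family and a standard sequence $D$, let $I=[k]\times J$, with $\overline{(a,j)}=(a,\bar j)$. For $i=(a,j)$ write
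\[
S_i=S_j,\qquad Y_i=Y_{S_j}(A_a),\qquad\widetilde Y_i=\sqrt{1-N^{-2}}\;Y_i.
\]
Our estimates depend on the sets only through
\[
s=\min_j|S_j|,\qquad t=\frac m{\max_j|S_j|}.
\]

\subsection{Cumulants and diagrams}
We write $\mathcal V\geq\sigma$ if every block of the partition $\mathcal V$ is a union of cycles of $\sigma$.

\begin{lemma}\label{lem:cumulants}
Let $C_1,\dots,C_L\in M_N(\C)$ be traceless with $\|C_\ell\|\leq M$, and let $8L^3\leq N^2$. Then
\begin{equation}\label{eq:cumulants}
\E\prod_{\ell=1}^L(UC_\ell U^*)_{p_\ell,q_\ell}=\sum_{\sigma\in\Sym_L}\one[q=p\circ\sigma]\sum_{\mathcal V\geq\sigma}\prod_{V\in\mathcal V}\chi(\sigma|_V).
\end{equation}
For a permutation $\rho$ of $V\subset[L]$, the number $\chi(\rho)$ depends only on $N$, $\rho$ and the ordered family $(C_\ell)_{\ell\in V}$. It vanishes if $|V|=1$. It equals $\frac N{N^2-1}\tr(C_\ell C_{\ell'})$ if $V=\{\ell,\ell'\}$ and $\rho=(\ell\,\ell')$. In general,
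\begin{equation}\label{eq:chibound}
|\chi(\rho)|\leq(64M)^{|V|}N^{-|\rho|}\Big(\frac{8L^3}{N^2}\Big)^{\#\rho-1}.
\end{equation}
\end{lemma}
\begin{proof}
Define
\[
\chi(\rho)=N^{-|V|}\sum_{\mathbf t}(-N)^{-\nu}\Tr_{\rho t_1\cdots t_\nu}(C),
\]
where $\mathbf t$ runs over the monotone sequences in $V$ which, together with $\rho$, generate a transitive group on $V$. Monotone sequences in disjoint sets merge into a monotone sequence in exactly one way. Sorting the terms of \eqref{eq:wg} by the orbits of $\langle\sigma,\mathbf t\rangle$ thus gives \eqref{eq:cumulants}. The two stated values follow directly from the definition.

Multiplication by a transposition either splits a cycle or joins two cycles. If $j(\mathbf t)$ of the $\nu$ steps are joins, the final permutation has $\#\rho+\nu-2j(\mathbf t)$ cycles. Hence
\begin{equation}\label{eq:joins}
|\chi(\rho)|\leq M^{|V|}N^{-|\rho|}\sum_{\mathbf t}N^{-2j(\mathbf t)}.
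\end{equation}
A step that connects two orbits of the group generated so far is a join. So transitivity forces $j(\mathbf t)\geq\#\rho-1$.

For a permutation $\rho'$ of $V$, let $\phi(\rho')$ be the product of $32^{l-1}/l^2$ over its cycle lengths $l$. Then $1\leq\phi\leq32^{|V|}$. Fix $b\in V$, lying in a cycle of length $l$. The ratios $\phi(\rho'(a\,b))/\phi(\rho')$ coming from splits add up to at most
\[
\frac1{32}\sum_{i=1}^{l-1}\Big(\frac1i+\frac1{l-i}\Big)^2\leq\frac4{32}\cdot\frac{\pi^2}6<\frac14.
\]
A join of cycles of lengths $l$ and $l'$ has ratio $32\big(ll'/(l+l')\big)^2\leq2L^2$, and there are at most $L$ choices of $a$. Give each join the weight $(8L^3)^{-1}$ and each split the weight $1$. The weighted sum of $\phi(\rho'(a\,b))$ over $a<b$ is then at most $\phi(\rho')/2$.

A monotone sequence consists of a run of steps for each successive value of $b$. Summing a geometric series for each $b$, we find
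\[
\sum_{\mathbf t\text{ monotone}}(8L^3)^{-j(\mathbf t)}\leq2^{|V|}\phi(\rho)\leq64^{|V|}.
\]
In \eqref{eq:joins} we have $N^{-2j(\mathbf t)}\leq(8L^3/N^2)^{\#\rho-1}(8L^3)^{-j(\mathbf t)}$, and \eqref{eq:chibound} follows.
\end{proof}

A \textbf{diagram} of a word $i_1\cdots i_L$ is a pair $(\sigma,\pi)$, where $\sigma\in\Sym_L$ and $\pi$ is a set of $2$-cycles $(\ell\,\ell')$ of $\sigma$, each satisfying $i_{\ell'}=\bar i_\ell$. We call these cycles \textbf{marked}, and write $B$ for the set of points they do not cover.

Let $\Lambda(\sigma)$ be the number of $(\alpha,x)\in[d]^L\times G^L$ such that
\begin{equation}\label{eq:labels}
\alpha\circ\gamma=\alpha\circ\sigma,\qquad x\circ\gamma=x\circ\sigma^{-1},\qquad x_{\gamma(\ell)}\in S_{i_\ell}x_\ell\quad\text{for all }\ell.
\end{equation}
For $i_\ell=(a_\ell,j_\ell)$, take $C_\ell=\sqrt{1-N^{-2}}\,D_{a_\ell}$ in Lemma \ref{lem:cumulants}, and define
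\[
\omega(\sigma)=\frac{\Lambda(\sigma)}{N^{|\sigma|+1}}\prod_{\ell=1}^L\Big(\frac m{|S_{i_\ell}|}\Big)^{1/2},\qquad
\Theta(\sigma,\pi)=\sum_{\mathcal V}\prod_{V\in\mathcal V}N^{|(\sigma|_V)|}\chi(\sigma|_V).
\]
Here $\mathcal V\geq\sigma|_B$ runs over the partitions of $B$ in which no block is a single cycle of length at most two. For the empty word we set $\omega=\Theta=1$ and $h=0$.

If the word is a concatenation $w_1\cdots w_r$, a diagram is \textbf{reduced} when no marked cycle consists of two consecutive positions of the same $w_j$.

\begin{lemma}\label{lem:expansion}
Let $w_1,\dots,w_r$ have total length $L$, with $8L^3\leq N^2$. Then
\begin{align}
\E\tr\Psi_{w_1}(\widetilde Y)\cdots\Psi_{w_r}(\widetilde Y)&=\sum_{(\sigma,\pi)\text{ reduced}}\Theta(\sigma,\pi)\,\omega(\sigma),\label{eq:expY}\\
\E\tr\Psi_{w_1}(Z)\cdots\Psi_{w_r}(Z)&=\sum_{(\sigma,\pi)\text{ reduced}}\varepsilon^{|B|}K^{-h(\sigma)}.\label{eq:expZ}
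\end{align}
\end{lemma}
\begin{proof}
We first prove both formulas for the monomial $z_{i_1}\cdots z_{i_L}$, with sums over all diagrams.

Expand $\tr\widetilde Y_{i_1}\cdots\widetilde Y_{i_L}$ by \eqref{eq:entries}, and apply \eqref{eq:cumulants} with $p_\ell=(x_{\gamma(\ell)},\alpha_\ell)$ and $q_\ell=(x_\ell,\alpha_{\gamma(\ell)})$. The labels that contribute to a given $\sigma$ are those in \eqref{eq:labels}. Singleton blocks contribute zero. Let $\pi$ consist of the blocks that are a single $2$-cycle $(\ell\,\ell')$. Such a block contributes $\delta_{a_\ell,a_{\ell'}}/N$. Moreover \eqref{eq:labels} forces $x_{\ell'}\in S_{i_\ell}x_\ell$ and $x_\ell\in S_{i_{\ell'}}x_{\ell'}$, so that $j_{\ell'}=\bar j_\ell$. The expected trace is therefore $\sum\Theta\omega$.

For $Z$, Wick's formula gives
\[
\E(H_i)_{p,q}(H_{i'})_{p',q'}=K^{-1}\delta_{i',\bar i}\,\delta_{q,p'}\delta_{q',p},\qquad
\E\prod_{\ell\in B}(QQ^*)_{p_\ell,q_\ell}=\sum_{\rho\in\Sym_B}\one[q=p\circ\rho]K^{-|\rho|}.
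\]
Expand \eqref{eq:Z}, and let $B$ be the set of factors in which $\varepsilon QQ^*$ is chosen. Each diagram contributes $\varepsilon^{|B|}K^{-|\sigma|-1+\#(\gamma\sigma^{-1})}=\varepsilon^{|B|}K^{-h(\sigma)}$.

Now suppose that $(\ell\ \ell+1)$ is marked. In \eqref{eq:labels} it forces $\alpha_{\ell+2}=\alpha_\ell$ and $x_{\ell+2}=x_\ell$, with indices modulo $L$. It leaves $d$ choices for $\alpha_{\ell+1}$ and $|S_{i_\ell}|$ choices for $x_{\ell+1}$. The remaining conditions are those of the diagram with the pair deleted. Since $d|S_{i_\ell}|\cdot N^{-1}\cdot m/|S_{i_\ell}|=1$, deletion preserves $\omega$. It also preserves $\Theta$, $|B|$ and $h$.

Finally, expand each $\Psi_{w_j}$ by \eqref{eq:wick}. By the preceding paragraph, the term in which a set $\mathcal J$ of pairs is deleted is $(-1)^{|\mathcal J|}$ times the sum over the diagrams of the whole word with $\mathcal J\subset\pi$. For a given diagram, these signs add up to $1$ if it is reduced and to $0$ otherwise.
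\end{proof}

\subsection{Comparison with the Gaussian model}
The partial transpose makes the two tensor factors see opposite orientations in \eqref{eq:labels}. So there are two genera, $h_1=h(\sigma)$ and $h_2=h(\sigma^{-1})$, and we must relate them. Call a cycle \textbf{long} if it has length at least three.

\begin{lemma}\label{lem:weight}
Let $\sigma\in\Sym_L$ have $f$ fixed points and $u$ points in long cycles. Then $h_1,h_2\geq0$, $h_1+h_2\geq u/2$, and
\begin{equation}\label{eq:weight}
\omega(\sigma)\leq m^{f/2}\;t^{-u/12}\;(ds)^{-\min(h_1,h_2)}\;d^{-(h_1-h_2)_+}\;m^{-(h_2-h_1)_+/8}.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: the two genera.} Let $\mathcal R\subset\R^L$ consist of the vectors with zero sum on each cycle of $\sigma$. It has dimension $|\sigma|$. Consider its subspaces
\begin{align*}
\mathcal T_1&=\{x\circ\gamma-x:\ x\in\R^L,\ x\circ\gamma=x\circ\sigma\},\\
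\mathcal T_2&=\{x\circ\gamma-x:\ x\in\R^L,\ x\circ\gamma=x\circ\sigma^{-1}\},\\
\mathcal R_-&=\{z\in\R^L:\ z\circ\sigma=-z\}.
\end{align*}
The vector $x\circ\gamma-x$ determines $x$ up to a constant. By \eqref{eq:h}, $\mathcal T_1$ and $\mathcal T_2$ therefore have codimensions $h_1$ and $h_2$ in $\mathcal R$. A vector $z=x\circ\gamma-x=x\circ\sigma-x$ of $\mathcal T_1$ lies in $\mathcal T_2$ exactly when it equals $x\circ\sigma^{-1}-x=-z\circ\sigma^{-1}$. Thus
\begin{equation}\label{eq:intersection}
\mathcal T_1\cap\mathcal T_2=\mathcal T_1\cap\mathcal R_-.
\end{equation}
It follows that $h_1+h_2\geq|\sigma|-\dim\mathcal R_-$. The dimension of $\mathcal R_-$ is the number of cycles of even length. So a cycle of length $l$ contributes $l-1$ to the right side if $l$ is odd, and $l-2$ if $l$ is even. This is at least $l/2$ for $l\geq3$, whence $h_1+h_2\geq u/2$.

\textbf{Step 2: ranks.} Form the multigraph whose vertices are the cycles of $\gamma\sigma$, with an edge $\ell\in[L]$ joining the cycles that contain $\ell$ and $\gamma(\ell)$. For $F\subset[L]$, let $\rk F$ be the size of a largest forest in $F$. This is the rank of the incidence matrix of $F$, that is, the dimension of the projection of $\mathcal T_2$ on the coordinates in $F$. Put
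\[
\Delta(F)=h_2+\rk F-\frac{|F|}2+\frac f2.
\]
Let $n_1$, $n_2$ and $u(F)$ count the points of $F$ in cycles of $\sigma$ of length one, two, and at least three. Note that $n_1\leq f$.

The projection of $\mathcal R$ on $F$ has dimension $|F|$ minus the number of cycles contained in $F$. Hence $h_2+\rk F\geq|F|-n_1-n_2/2-u(F)/3$, which gives
\[
\Delta(F)\geq u(F)/6.
\]
The projection of $\mathcal R_-$ on $F$ has dimension at least $n_2/2$. By \eqref{eq:intersection}, $\mathcal T_2$ contains a subspace of $\mathcal R_-$ of codimension at most $h_1$. Hence $\rk F\geq n_2/2-h_1$, which gives
\[
\Delta(F)\geq h_2-h_1-u(F)/2.
\]
Put $\eta=(h_2-h_1)_+$. Averaging the two bounds with weights $3/4$ and $1/4$, and using $\Delta(F)\geq0$, we get $\Delta(F)\geq\eta/4$. Averaging this with the first bound gives
\begin{equation}\label{eq:Delta}
\Delta(F)\geq\frac{u(F)}{12}+\frac\eta8.
\end{equation}

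\textbf{Step 3: counting labels.} Put $b_\ell=\log(m/|S_{i_\ell}|)\in[\log t,\log(m/s)]$. Give the vertices independent uniform labels in $G$, and let $\varrho$ be the probability that the last condition in \eqref{eq:labels} holds. By \eqref{eq:h},
\[
\omega(\sigma)=d^{-h_1}m^{-h_2}\,\varrho\prod_\ell e^{b_\ell/2}.
\]
The conditions attached to the edges of a forest $T$ are independent, so $\varrho\leq\prod_{\ell\in T}e^{-b_\ell}$.

Build $T$ greedily, examining the edges in decreasing order of $b_\ell$. With $F_v=\{\ell:b_\ell>v\}$, we then have $|T\cap F_v|=\rk F_v$ for every $v$. Writing $b_\ell=\int_0^{\log m}\one[\ell\in F_v]\,\mathrm dv$, we obtain
\[
\omega(\sigma)\leq m^{f/2}d^{-h_1}\exp\Big(-\int_0^{\log m}\Delta(F_v)\,\mathrm dv\Big).
\]
For $v<\log t$ we have $F_v=[L]$. For $v\geq\log(m/s)$ we have $F_v=\emptyset$, and so $\Delta(F_v)\geq h_2$. By \eqref{eq:Delta}, the integral is at least
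\[
\frac u{12}\log t+\frac\eta8\log\frac ms+h_2\log s\ \geq\ \frac u{12}\log t+\frac\eta8\log m+\min(h_1,h_2)\log s.
\]
This is \eqref{eq:weight}.
\end{proof}

\begin{prop}\label{prop:comparison}
Let $K_0=\min(ds,N^{1/9})$ and $1\leq\lambda\leq\min(d,m^{1/8},K_0^{1/2})$. Define $Z$ by \eqref{eq:Z} with
\[
K=\lfloor K_0/\lambda^2\rfloor,\qquad\varepsilon=128M(t\lambda)^{-1/12}.
\]
If $w_1,\dots,w_r$ have total length $L$ and $8L^5\leq N^{1/2}$, then
\[
\big|\E\tr\Psi_{w_1}(\widetilde Y)\cdots\Psi_{w_r}(\widetilde Y)\big|\leq\E\tr\Psi_{w_1}(Z)\cdots\Psi_{w_r}(Z).
\]
\end{prop}
\begin{proof}
Fix a diagram. We first bound $\Theta$. Put $\theta=(8L^3)^{1/2}/N$, so that $L\theta\leq N^{-3/4}$. For a partition $\mathcal V$ in the definition of $\Theta$, let $\mathcal Q$ be the set of cycles that are not alone in their block. Since $2(j-1)\geq j$ for $j\geq2$, \eqref{eq:chibound} bounds the term of $\mathcal V$ by $(64M)^{|B|}\theta^{|\mathcal Q|}$.

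There are at most $2^{|B|}$ sets $\mathcal Q$, and each arises from at most $L^{|\mathcal Q|}$ partitions. Every $\mathcal Q$ contains the $f$ fixed points and the $(|B|-u-f)/2$ unmarked $2$-cycles. As $m\leq N$ and $t\lambda\leq N$,
\begin{equation}\label{eq:Theta}
m^{f/2}|\Theta(\sigma,\pi)|\leq(128M)^{|B|}N^{-(|B|-u)/4}\leq(128M)^{|B|}(t\lambda)^{-(|B|-u)/12}.
\end{equation}

Next, multiply the right side of \eqref{eq:weight} by $\lambda^{h_1+h_2-u/12}\geq1$. This gives
\[
\omega(\sigma)\leq m^{f/2}(t\lambda)^{-u/12}\Big(\frac{ds}{\lambda^2}\Big)^{-\min(h_1,h_2)}\Big(\frac d\lambda\Big)^{-(h_1-h_2)_+}\Big(\frac{m^{1/8}}\lambda\Big)^{-(h_2-h_1)_+}.
\]
The first of the three fractions is at least $K$, and the other two are at least $1$.

\textbf{Case (1):} $d\geq N^{1/9}$. Then $d/\lambda\geq K$. Together with \eqref{eq:Theta}, this gives $|\Theta|\,\omega\leq\varepsilon^{|B|}K^{-h(\sigma)}$ for every diagram. Compare \eqref{eq:expY} with \eqref{eq:expZ}.

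\textbf{Case (2):} $d<N^{1/9}$. Then $m^{1/8}>N^{1/9}$, so $m^{1/8}/\lambda\geq K$. Hence $|\Theta|\,\omega\leq\varepsilon^{|B|}K^{-h(\sigma^{-1})}$ for every diagram. The map $(\sigma,\pi)\mapsto(\sigma^{-1},\pi)$ permutes the reduced diagrams and preserves $B$, so we conclude in the same way.
\end{proof}

\subsection{Freeness for sums of components}
The following theorem does not require $D$ to converge.

\begin{thm}\label{thm:bands}
Let $|G|\to\infty$, let $d\geq1$ be arbitrary, and let $(S_j)_{j\in J}$ be admissible.
\begin{enumerate}
\item The convergence $\E\tr P(Y)\to\tau(P(c))$ holds for every standard sequence $D$ and every polynomial $P$ if and only if $ds\to\infty$ and $dt\to\infty$. In that case $\tr P(Y)$ converges overwhelmingly to $\tau(P(c))$.
\item If $ds/\log|G|\to\infty$ and $dt\to\infty$, then $\|P(Y)\|$ converges overwhelmingly to $\|P(c)\|$, for every standard sequence $D$ and every polynomial $P$.
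\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Step 1: expected traces.} Assume $ds\to\infty$ and $dt\to\infty$. Take $\lambda=\min(d,m^{1/8},K_0^{1/4})$ in Proposition \ref{prop:comparison}. Then $K\to\infty$ and $t\lambda\to\infty$, so $\varepsilon\to0$. By Lemma \ref{lem:gauss}, for every nonempty word $w$,
\[
|\E\tr\Psi_w(\widetilde Y)|\leq\E\tr\Psi_w(Z)\to0.
\]
Since the $\Psi_w$ form a basis, $\E\tr P(\widetilde Y)\to\tau(P(c))$ for all $P$. The same then holds for $Y$.

\textbf{Step 2: concentration.} Let $\varphi$ be the centred real or imaginary part of $\tr P(Y)$, as a function of $U$. Let $P_i$ be the cyclic derivatives of $P$. The map $U\mapsto Y_i$ is $2M\sqrt m$-Lipschitz for the Hilbert--Schmidt norm. By Cauchy--Schwarz,
\[
|\nabla\varphi|\leq2M\sqrt{m/N}\sum_{i\in I}\big(\tr|P_i(Y)|^2\big)^{1/2}.
\]
By Jensen's inequality and Step 1, each moment of $|\nabla\varphi|$ is bounded in $n$.

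The unitary group satisfies the Poincar\'e inequality $\operatorname{Var}\psi\leq(C/N)\E|\nabla\psi|^2$, by its logarithmic Sobolev inequality \cite{MM}. Thus $\|\varphi\|_{L^2}=O(N^{-1/2})$. Taking $\psi=\varphi^p$ and using H\"older's inequality gives
\[
\|\varphi\|_{L^{2p}}^2\leq\|\varphi\|_{L^p}^2+\frac{Cp^2}N\|\nabla\varphi\|_{L^{2p}}^2.
\]
By induction, $\|\varphi\|_{L^p}=O(N^{-1/2})$ for every fixed $p$. Markov's inequality gives overwhelming convergence.

\textbf{Step 3: norms.} Assume the hypotheses of (2). Since $\log N\leq\log m+\log(ds)$, we have $K_0/\log N\to\infty$. Take $\lambda=\min\big(d,m^{1/8},(K_0/\log N)^{1/4}\big)$. Then $\varepsilon\to0$ and $K/\log N\to\infty$. Choose integers $p$ such that
\[
p/\log N\to\infty,\qquad p=o(K),\qquad p\leq\log^2N.
\]
Let $P\neq0$ have degree $q$. Expand each factor of $(P^*P)^p$ in Wick polynomials. The total length is at most $2pq=O(\log^2N)$, so Proposition \ref{prop:comparison} applies to every term for large $n$. Hence
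\[
\E\|P(\widetilde Y)\|^{2p}\leq N\,\E\tr|P(\widetilde Y)|^{2p}\leq N\,\E\tr|P^+(Z)|^{2p}\leq N\Big(\frac32\|P^+(c)\|\Big)^{2p},
\]
where the last inequality holds for large $n$ by Lemma \ref{lem:gauss}. The number $N(3/4)^{2p}$ decays faster than every power of $N$. By Markov's inequality and \eqref{eq:haagerup}, with overwhelming probability,
\begin{equation}\label{eq:rough}
\|P(\widetilde Y)\|\leq2(q+1)^2\|P(c)\|.
\end{equation}

This holds for every fixed polynomial. Applying it to $(P^*P)^\ell$, we get with overwhelming probability
\[
\|P(\widetilde Y)\|\leq\big(2(2\ell q+1)^2\big)^{1/2\ell}\|P(c)\|.
\]
The constant tends to $1$ as $\ell\to\infty$. By \eqref{eq:rough} the norms $\|\widetilde Y_i\|$ are bounded with overwhelming probability, so we may replace $\widetilde Y$ by $Y$. This proves the upper bound. The lower bound follows from Step 2, because $\|P(Y)\|\geq(\tr|P(Y)|^{2\ell})^{1/2\ell}$ and $\tau(|P(c)|^{2\ell})^{1/2\ell}\to\|P(c)\|$.

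\textbf{Step 4: necessity in (1).} Assume that the expected traces converge for all standard sequences. We take $k=1$.

Suppose $ds\leq C$ along a subsequence. We may assume that one fixed $S_j$ has size $s$, and we put $T=Y_{S_j}(A_1)$. By Lemma \ref{lem:cumulants}, $N^{|V|/2}\chi(\rho)\to0$ unless $\rho$ is a single $2$-cycle. So the moments of an entry of $\sqrt NA_1$ tend to those of a standard Gaussian variable, real on the diagonal and complex off it. Each column of $T$ contains such an entry, divided by $\sqrt{ds}$. By Jensen's inequality, $\tr(T^*T)^p\geq N^{-1}\sum_v((T^*T)_{v,v})^p$. Therefore
\[
4^p\geq\lim\E\tr(T^*T)^p\geq p!/C^p,
\]
which is false for large $p$.

Suppose instead that $dt\leq C$ along a subsequence. We may assume that one fixed $S_j$ has size $m/t$, and we again put $T=Y_{S_j}(A_1)$. Fix a large $M$ and let $\nu=\lceil N/(2M^2)\rceil$. Let $D_1$ have the eigenvalues $\pm\sqrt{N/(2\nu)}$, each with multiplicity $\nu$, and let its other eigenvalues be zero. This sequence is standard, and in normalized Schatten norms $\|D_1\|_{4/3}\to M^{-1/2}$.

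The matrix $A_1^\Gamma$ is the full transpose of $\sum_{\alpha,\beta\in[d]}(I_m\otimes e_{\alpha,\beta})A_1(I_m\otimes e_{\alpha,\beta})$. Hence $\|A_1^\Gamma\|_{4/3}\leq d^2\|D_1\|_{4/3}$. By \eqref{eq:entries} and H\"older's inequality,
\[
\tr T^*T=\sqrt t\,\tr(T^*A_1^\Gamma)\leq C^2\|T\|_4\|D_1\|_{4/3}.
\]
Taking expectations and limits gives $1\leq C^2\,2^{1/4}M^{-1/2}$, which is false for large $M$.
\end{proof}

\subsection{Proof of Main Theorem}
Recall that $Y_\bg=(Y_{g_j}(A_a))_{a,j}$ and $y_\bg=(y_{g_j}(X_a))_{a,j}$ for $\bg\in G^r$. A sequence of $r$-tuples $\bg$ has \textbf{constant type} if the set of relations $g_j=g_{j'}^{\pm1}$ that it satisfies does not depend on $n$. The distinct singletons $\{g_j^{\pm1}\}$ then form an admissible family with $s=1$ and $t=m$. Each $*$-polynomial $P$ in $kr$ variables becomes a fixed polynomial $\widehat P$ in the corresponding $z_i$, with $P(Y_\bg)=\widehat P(Y)$.

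\begin{lemma}\label{lem:modellimit}
Let $m\to\infty$, let $\bg$ have constant type, and let the standard sequence $D$ converge to $X$ in distribution. Then $\tau(P(y_\bg))\to\tau(\widehat P(c))$. If $D$ converges strongly, then also $\|P(y_\bg)\|\to\|\widehat P(c)\|$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:model}, the cumulants of orders one and two agree with those of $c$, and the others tend to zero. This proves the first claim.

For the second, fix $n$. As $n'\to\infty$, the tuples $I_{m_n}\otimes D^{(n')}$ are standard and converge strongly to $X$. They define matrix models for the group $G_n$ with block size $N_{n'}$. By Lemma \ref{lem:fixed}, we can choose $n'$ with $N_{n'}\geq m_n$ such that the norm of $P$ in this model is within $1/n$ of $\|P(y_\bg)\|$ with probability at least $1/2$. Theorem \ref{thm:bands}(2) applies to the sequence of models so chosen. Their norms thus tend to $\|\widehat P(c)\|$ in probability, and the claim follows.
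\end{proof}

\begin{thm}\label{main-thm}
Let $G=G_n$ be finite groups and $d=d_n$ positive integers with $N=|G|d\to\infty$. Let $D$ be a standard sequence converging to $X$ in distribution.
\begin{enumerate}
\item The convergence in probability
\[
\max_{\bg\in G^r}\big|\tr P(Y_\bg)-\tau(P(y_\bg))\big|\to0
\]
holds for every $r$ and every $*$-polynomial $P$ if and only if $d\to\infty$.
\item Suppose that $D$ converges strongly to $X$. The convergence in probability
\[
\max_{\bg\in G^r}\big|\,\|P(Y_\bg)\|-\|P(y_\bg)\|\,\big|\to0
\]
holds for every $r$ and every $*$-polynomial $P$ if and only if $\log|G|=o(d)$.
\end{enumerate}
\end{thm}
\begin{proof}
We prove sufficiency for both parts at once. Note that $\log m=o(d)$ and $N\to\infty$ imply $d\to\infty$. Fix $r$, $P$ and $\delta>0$. For each $n$, choose $\bg$ to maximize the probability that the relevant difference exceeds $\delta$, and call this probability $\pi_n$. By the union bound, it suffices to show that $m^r\pi_n\to0$. Every subsequence has a further subsequence of one of the following two kinds.

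\textbf{Case (1):} the pair $(G,\bg)$ is constant up to isomorphism. Then $m^r\pi_n\to0$ by Lemma \ref{lem:fixed}.

\textbf{Case (2):} $m\to\infty$ and $\bg$ has constant type. Apply Theorem \ref{thm:bands} with $s=1$ and $t=m$, together with Lemma \ref{lem:modellimit}. They give $\pi_n=O(N^{-q})$ for every $q$, so again $m^r\pi_n\to0$.

For necessity, suppose first that $d$ is constant along a subsequence. Then $m\to\infty$ along it. Choose $g\neq e$, and pass to a subsequence on which $(e,g)$ has constant type. The matrices $T_1=Y_e(A_1)$ and $T_2=Y_g(A_1)Y_g(A_1)^*$ are block diagonal with $d\times d$ blocks. Put $q=d^2+1$. An alternating $q$-linear map on $M_d(\C)$ vanishes, so
\[
P(Y_{(e,g)}):=\sum_{\rho\in\Sym_q}\sgn(\rho)\,T_1^{\rho(1)}T_2\,T_1^{\rho(2)}T_2\cdots T_1^{\rho(q)}T_2=0.
\]
The monomials in this sum are distinct, so $\widehat P\neq0$ and hence $\widehat P(c)\neq0$. By Lemma \ref{lem:modellimit}, the convergence in (1) fails for $P^*P$, and that in (2) fails for $P$.

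It remains to consider (2) when $d\to\infty$ and $d\leq C\log m$ along a subsequence. Again $m\to\infty$ there, and we may choose $g\neq e$ of constant type. Lemma \ref{lem:modellimit} gives $\|y_g(X_1)\|\to2$. Lemma \ref{lem:outlier}(1) gives $\|Y_g(A_1)\|\geq2+\delta(C)$ with probability tending to one. So the convergence in (2) fails.
\end{proof}

\section{Applications to Wishart Matrices}\label{sec:wishart}

Let $W=\Xi\Xi^*$, where $\Xi$ is an $N\times N'$ matrix with independent complex Gaussian entries of variance $1/N$, and $N'/N\to\beta\in(0,\infty)$. The matrix $W$ is unitarily invariant. It converges strongly, in probability, to a Marchenko--Pastur element with mean and variance $\beta$. Put
\[
v^2=\tr\big((W-\tr(W)I_N)^2\big),\qquad A=v^{-1}(W-\tr(W)I_N).
\]
Conditionally on the eigenvalues of $W$, and outside an event of vanishing probability, $A$ is a Haar conjugate of a standard sequence. For $S\subset G$, let
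\[
W_S^\Gamma=\sum_{g\in S}\sum_{x\in G}e_{x,gx}\otimes W_{gx,x}
\]
be the part of $W^\Gamma$ carried by $S$.

\begin{cor}\label{cor:wishart}
Let $|G|\to\infty$. Let $S_1,\dots,S_r\subset G$ be pairwise disjoint nonempty sets with $S_j=S_j^{-1}$, $d|S_j|/\log|G|\to\infty$ and $d|G|/|S_j|\to\infty$. Then the matrices
\[
\sqrt{\frac{|G|}{\beta|S_j|}}\Big(W_{S_j}^\Gamma-\one[e\in S_j]\tr(W)I_N\Big),\qquad1\leq j\leq r,
\]
converge strongly, in probability, to free standard semicircular elements.

If moreover $e\in S_1$ and $|S_1|/|G|\to\rho$, then the least eigenvalue of $W_{S_1}^\Gamma$ tends to $\beta-2\sqrt{\beta\rho}$ in probability. The probability that $W_{S_1}^\Gamma$ is positive thus tends to $1$ if $\beta>4\rho$, and to $0$ if $\beta<4\rho$.
\end{cor}
\begin{proof}
We have $W_S^\Gamma=\one[e\in S]\tr(W)I_N+v\sqrt{|S|/|G|}\,Y_S(A)$, where $\tr W\to\beta$ and $v^2\to\beta$. Theorem \ref{thm:bands} holds for every standard sequence, hence uniformly in $D$ for a given $M$. We may therefore apply it conditionally, which gives the first claim. Applying it to the polynomials $z_1$ and $3-z_1$ shows that the least eigenvalue of $Y_{S_1}(A)$ tends to $-2$.
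\end{proof}

For $S_1=G$, the threshold is the value $\beta=4$ of Aubrun \cite{Aub}.

\begin{Example}
For $G=\mathbb Z_2^n$, the decomposition of $A^\Gamma$ has $2^n$ self-adjoint components. By Theorem \ref{main-thm} and Lemma \ref{lem:modellimit}, any fixed number of them converge in distribution to a free semicircular family as soon as $d\to\infty$, however slowly. By the same results and Lemma \ref{lem:outlier}, the convergence is strong for all choices of components if and only if $d/n\to\infty$. For $G=\Sym_n$, the condition in Theorem \ref{main-thm}(2) reads $d/(n\log n)\to\infty$.

Now take $d=1$ and $G=\mathbb Z_N$. Single components are no longer described by the free model. However, Corollary \ref{cor:wishart} shows that finitely many disjoint symmetric unions of cyclic diagonals of $W^t$, centred and rescaled as there, are strongly asymptotically free whenever $\log N\ll|S_j|\ll N$.
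\end{Example}

\end{document}
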